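# Dreaming neural networks: the capacity of the best possible sleep

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dreaming network learns by Hebb's rule and then reshapes its synapses off-line, with no further access to the patterns. The replica-symmetric estimate of its capacity is $\alpha\approx1.07$. We ask whether a different kind of sleep could do better, and find that the limit is an explicit constant $\alpha_*\approx1.0725$. By retrieval we mean that independent noisy cues of a pattern lead to the same state, and that this state is correlated with the pattern.

When the slow noise is Gaussian, some procedure reading only the Hebbian matrix and the cue retrieves if and only if $\alpha\le\alpha_*$, whatever its computational cost. When all patterns are Boolean, $\alpha_*$ is the largest load at which a network with Lipschitz neurons and spectral couplings retrieves. It is attained by the dreaming kernel itself, after a finite sleep. Above $\alpha_*$, the Boolean dreaming Hamiltonian has no extensive free-energy barrier in the Mattis overlap, at any temperature and any sleep extent. No replica ansatz is used.

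## 1 Introduction: what is left to gain by sleeping

The Hopfield network [1] stores $P$ patterns $\xi^1,\dots,\xi^P$ of length $N$ in the matrix
$$J=\frac1N\sum_{\mu=1}^P\xi^\mu(\xi^\mu)^{\mathsf T}.\tag{1.1}$$
Amit, Gutfreund and Sompolinsky [2] predicted that it works as an associative memory up to the load $\alpha=P/N\approx0.14$. Rigorous lower bounds were obtained in [3, 4], among others.

The matrix $J$ holds much more information than this figure suggests, and many off-line mechanisms have been designed to extract it. One can unlearn the attractors reached from random states [5], the correlations between local fields [6], or selected eigenvectors [7]. Building on the model of Dotsenko, Yarunin and Dorotheyev [8], Fachechi, Agliari and Barra [9] let the couplings evolve during a sleep of extent $t$ into
$$J(t)=(1+t)\,J\,(\mathbb I+tJ)^{-1},\qquad H_t(\sigma)=-\tfrac12\,\sigma^{\mathsf T}J(t)\,\sigma,\quad\sigma\in\{\pm1\}^N.\tag{1.2}$$
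Their replica-symmetric capacity tends to about $1.07$ as $t\to\infty$. The same equations were derived by interpolation in [10], still assuming replica symmetry, and both papers regard the excess over $1$ as an artefact of that assumption. Stojnic [11] recently obtained the estimate $1.07$ at the first lifting level of random duality theory, and observed retrieval above $\alpha=1$ in simulations. One-step retrieval is studied in [12] within a Gaussian approximation.

We know of no rigorous upper bound on this capacity. Gardner's counting [13] does not give one, because it concerns exactly stable patterns, whereas retrieval states contain errors.

These mechanisms share one feature: the sleeping network sees $J$, but no longer sees the patterns. This suggests a question that does not refer to any particular mechanism.

> *What is the largest load that any sleep, followed by any retrieval dynamics, can reach?*

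We find that the answer is the constant $\alpha_*\approx1.0725$ of Definition 3, which agrees with the estimate for (1.2) to the precision at which that estimate is quoted. There are three results.

- With Gaussian slow noise, the setting of [10, 11], $\alpha_*$ is the exact capacity over all procedures (Theorem 1).
- With Boolean patterns, the setting of [9], $\alpha_*$ bounds the retrieval region of $H_t$ for every $t$ and every temperature (Theorem 2).
- With Boolean patterns, $\alpha_*$ is the exact capacity of spectral networks, and the kernel $J(t)$ attains it (Theorem 3).

The main work is the upper bound. We consider the quantities that can be computed equally well from the pattern and from a noisy cue, an asymptotic form of the common information of Gács and Körner [14]. We show that this class is unchanged when a neuron is added, so that the cavity method [15] can be run conditionally on it. In physical terms, $\alpha_*$ plays the role of a dynamical glass transition [16] for the law of a pattern given $J$. The matching network comes from orthogonal approximate message passing [17], in the form developed by Dudeja, Liu and Ma [18].

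## 2 The limit of sleep: focusing on retrieval states

### 2.1 Definitions and the critical load

The pattern to be retrieved is $\xi=\xi^1$. Throughout, $P/N\to\alpha$, and $N$ may tend to infinity along any subsequence.

**Definition 1.** In the *Boolean ensemble*, all the entries $\xi_i^\mu$ are independent uniform signs. In the *Gaussian ensemble*, $\xi$ is Boolean and the other patterns have independent standard Gaussian entries. A *cue* $y$ is obtained by flipping each entry of $\xi$ independently with a fixed probability $\rho\in(0,1/2)$. We write $r=1-2\rho$.

Sleep and retrieval together turn the pair $(J,y)$ into a neural state, so we treat them as a single map.

**Definition 2.** A *procedure* is a sequence of measurable maps $D=D_N(J,y)\in[-1,1]^N$. It *retrieves* at noise $\rho$ if, for two cues $y,y'$ with independent flips,
$$\frac1N\,\mathbb E\|D(J,y)-D(J,y')\|^2\to0,\tag{R1}$$
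$$\liminf_N\frac1N\,\mathbb E\,[\xi\cdot D(J,y)]>0.\tag{R2}$$

**Remark 1.** Condition (R2) alone is met by returning the cue. Condition (R1) says that the output is an attractor: it forgets which cue was presented. The output may be a thermal or a time average. Random dreams add no generality, since averaging $D$ over independent auxiliary randomness preserves (R2) and, by Jensen's inequality, (R1).

**Definition 3.** For $s>0$ and a standard Gaussian $z$, set
$$\chi(s)=\mathbb E\operatorname{sech}^2(s+\sqrt s\,z),\qquad\hat\alpha(s)=\frac{1+s}{s}\big[1-(1+s)\chi(s)\big],\qquad\alpha_*=\sup_{s>0}\hat\alpha(s).\tag{2.1}$$

**Proposition 1.** *The supremum is attained, every maximizer $s_*$ lies in $(9,14)$, and $1.0724<\alpha_*<1.0734$.*

The proof is in Appendix D. Numerically, $s_*\approx11.1$ and $\alpha_*\approx1.0725$.

**Theorem 1.** *In the Gaussian ensemble, if $\alpha>\alpha_*$, no procedure retrieves at any noise $\rho\in(0,1/2)$. If $\alpha\le\alpha_*$, then for every sufficiently small $\rho$ some procedure retrieves.*

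The first statement is proved in Appendix A and the second in Appendix B.

### 2.2 The free-energy landscape beyond the critical load

In statistical mechanics a retrieval state is a valley of the free energy at positive Mattis overlap $m_1(\sigma)=\xi\cdot\sigma/N$. Any such valley yields a procedure. To state this in the form needed later, call *$\ell$-hybrid* the ensemble in which the first $\ell$ patterns are Boolean and the others Gaussian.

**Corollary 1.** *Let $\alpha>\alpha_*$, and fix $\ell\ge1$ and $m,\delta\in(0,1)$. In the $\ell$-hybrid ensemble, let $\pi$ be any positive probability measure on $\{\pm1\}^N$ computed from $J$. Then the ratio*
$$\pi(|m_1-m|\le\delta)\,\big/\,\pi(m_1\ge m)$$
*does not tend to $0$ in probability along any subsequence.*

*Proof.* Suppose it does, and take $\rho=\delta/4$. With high probability $|\sigma\cdot y-\sigma\cdot\xi|\le\delta N$ for all $\sigma$. The sets $\{\sigma\cdot y\ge mN\}$ and $\{m_1\ge m\}$ then differ only within $\{|m_1-m|\le\delta\}$. The total variation distance between the corresponding conditional measures therefore tends to $0$ in probability.

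Hence the mean of $\pi$ conditioned on $\{\sigma\cdot y\ge mN\}$ satisfies (R1) and (R2). Averaging it over $\xi^2,\dots,\xi^\ell$ gives a retrieving procedure for the Gaussian ensemble with $P-\ell+1$ patterns. This contradicts Theorem 1. ∎

The corollary covers every Hamiltonian built from $J$, including those with multi-spin interactions. For the Hamiltonian (1.2) we can remove the Gaussian patterns altogether.

**Definition 4.** Let $\Sigma(m)$ be the set of configurations at Hamming distance $\lfloor(1-m)N/2\rfloor$ from $\xi$. The free energy at overlap $m$ is
$$A_N(m)=-\frac1{\beta N}\log\sum_{\sigma\in\Sigma(m)}e^{-\beta H_t(\sigma)}.$$
For $\beta=\infty$ we set $A_N(m)=\min_{\Sigma(m)}H_t/N$.

**Theorem 2.** *In the Boolean ensemble, let $\alpha>\alpha_*$, $t\ge0$ and $\beta\in(0,\infty]$. Then*
$$\liminf_N\,\big[\mathbb EA_N(m')-\mathbb EA_N(m)\big]\ge0\qquad\text{whenever }0<m<m'\le1.$$

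The proof is in Appendix C. Thus the free energy never rises extensively as the overlap with the pattern decreases. The whole retrieval region of [9], including its metastable part, lies in $\alpha<1.0734$, however replica symmetry may be broken.

## 3 The limit of sleep: focusing on synaptic kernels

### 3.1 Spectral networks

The kernels of [8, 9] are functions of $J$ in the sense of functional calculus. So is the result of finitely many steps of the discrete algorithm of [9], with any schedule of unlearning strengths. We now allow all such kernels, together with analog neurons that may remember their past fields.

**Definition 5.** A *spectral network* computes fields and outputs
$$h^k=f_k(J)\,g_k(y,h^0,\dots,h^{k-1}),\qquad D^k=o_k(y,h^0,\dots,h^k),\qquad k\ge0.$$
The $f_k$ are continuous. The $g_k$ and $o_k$ are Lipschitz and act neuron by neuron, with $|o_k|\le1$. None of these functions depends on $N$. The network *retrieves* if
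$$\lim_k\limsup_N\frac1N\mathbb E\|D^k(y)-D^k(y')\|^2=0,\qquad\liminf_k\liminf_N\frac1N\mathbb E[\xi\cdot D^k]>0.$$
We call the second quantity its *overlap*.

**Theorem 3.** *The following hold in both the Boolean and the Gaussian ensemble.*

1. *If $\alpha>\alpha_*$, no spectral network retrieves at any noise $\rho\in(0,1/2)$.*
2. *If $1<\alpha\le\alpha_*$ and $\rho$ is sufficiently small, the network (3.4) below retrieves with overlap greater than $0.995$. Up to a gain, its only synaptic matrix is the dreaming kernel $J(t)$ with its mean self-coupling subtracted.*

The proof is in Appendix B.

### 3.2 The optimal network

Let $\alpha>1$. Let $\nu_0$ be the limiting spectral law of $J$, which is the Marchenko–Pastur law of mean $\alpha$, and put $\nu_1(d\lambda)=\lambda\,\nu_0(d\lambda)/\alpha$. Define
$$a(s)=\frac1{\chi(s)}-1-s,\qquad\text{so that}\qquad\frac1{\hat\alpha(s)}=\frac s{1+s}+\frac s{a(s)}.\tag{3.1}$$
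We choose the sleep extent $t=a(s_*)/\alpha\approx740/\alpha$, and set
$$\phi(\lambda)=\frac1{1+t\lambda},\qquad\Psi(\lambda)=\frac{\int\phi\,d\nu_0-\phi(\lambda)}{\int\phi\,d\nu_0-\int\phi\,d\nu_1}\qquad(\lambda\ge0).\tag{3.2}$$
Since $J(t)=\frac{1+t}t(\mathbb I-\phi(J))$, the matrix $\Psi(J)$ is a positive multiple of $J(t)-\bar J\,\mathbb I$, where $\bar J=\lim\operatorname{Tr}J(t)/N$. The neurons have the response
$$g_s(h)=\frac{\tanh(sh)-s\chi(s)\,h}{1-(1+s)\chi(s)},\tag{3.3}$$
which is slightly non-monotone, in the spirit of Morita's neurons [19]. The dynamics is
$$x^0=y/r,\qquad h^k=\Psi(J)\,x^k,\qquad x^{k+1}=g_{s_k}(h^k),\qquad D^k=\tanh(s_kh^k).\tag{3.4}$$
The gains $s_k=1/\Delta_k$ are deterministic. With $c_1=\operatorname{Var}_{\nu_1}\Psi$ and $c_0=\operatorname{Var}_{\nu_0}\Psi$, they are given by
$$\Delta_0=c_1+c_0(r^{-2}-1),\qquad\Delta_{k+1}=F(\Delta_k),\qquad F(\Delta)=c_1+\frac{c_0}{a(1/\Delta)}.\tag{3.5}$$

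**Remark 2.** There is a direct reason why the dreaming kernel appears. Take any $\Psi$ with $\int\Psi\,d\nu_0=0$ and $\int\Psi\,d\nu_1=1$. By (B.2) below, a state with mean square error $e$ produces fields with noise variance $\int\Psi^2(\lambda/\alpha+e)\,d\nu_0-1$. At the constrained minimum, $\Psi(\lambda)(\lambda/\alpha+e)$ is affine in $\lambda$. This gives exactly (3.2) with $t=1/(\alpha e)$. Every finite sleep extent is therefore optimal for one level of error, and the family (1.2) is the Marchenko–Pastur case of the optimal matrix denoiser of [18].

## 4 Conclusions

A network that sleeps on its Hebbian matrix meets a sharp limit at $\alpha_*\approx1.0725$. With Gaussian slow noise this limit holds for all procedures. With Boolean patterns it holds for all spectral networks and for the thermodynamics of the dreaming Hamiltonian. The kernel of [9] attains it.

Three limitations should be kept in mind. First, for Boolean patterns we make no claim about arbitrary procedures, which could exploit the integrality of $NJ$. Second, the network that attains $\alpha_*$ has analog neurons and needs accurate cues. For Ising neurons with energy $H_t$ we prove the upper bound only. Third, rules that replay the true patterns during sleep use more than $J$ and are outside our question.

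## A The upper bound: the analytical proof

We work in the Gaussian ensemble, with $\alpha>1$ and $\rho$ fixed. Let $X$ be the $N\times P$ matrix of patterns, and put
$$S=XX^{\mathsf T}=NJ,\qquad v=S^{-1/2}\xi,\qquad u=\|v\|^2.$$
With high probability the spectrum of $J$ lies in a fixed compact subset of $(0,\infty)$. The matrix $S-\xi\xi^{\mathsf T}$ is Wishart, so $\xi^{\mathsf T}(S-\xi\xi^{\mathsf T})^{-1}\xi$ has the law of $N$ divided by a chi-square variable with $P-N$ degrees of freedom. The Sherman–Morrison formula then gives $u<1$ and $u\to1/\alpha$ in probability.

We write $\varphi_c$ for the centred Gaussian density of variance $c$. If $\tau$ is a uniform sign and $\mathsf h=\tau+z/\sqrt s$, then $\mathbb E[\tau|\mathsf h]=\tanh(s\mathsf h)$. Consequently
$$\mathbb E[\tau\tanh(s\mathsf h)]=\mathbb E\tanh^2(s\mathsf h)=1-\chi(s),\qquad\mathbb E[\mathsf h\tanh(s\mathsf h)]=1.\tag{A.1}$$

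### A.1 Reproducible observables

An *observable* is a sequence of functions $f_N(\xi,S)$, uniformly bounded in norm, with values in Euclidean spaces of any dimension. Matrix-valued observables carry the Hilbert–Schmidt norm. An observable is *reproducible* if there are functions $\hat f_N(y,S)$ with $\|f-\hat f\|\to0$ in probability. Sums, products and uniformly Lipschitz images of reproducible observables are reproducible.

Define
$$Tf=\mathbb E\big[\,\mathbb E[f\,|\,y,S]\;\big|\;\xi,S\,\big].$$
For fixed $S$, this is the Markov kernel that draws a cue and then redraws the pattern from its conditional law. It preserves the law of $(\xi,S)$, and on $L^2$ it is self-adjoint with $0\le T\le1$. Since
$$\mathbb E[f\cdot(1-T)f]=\mathbb E\big\|f-\mathbb E[f|y,S]\big\|^2,$$
an observable is reproducible exactly when the left side tends to $0$. All of this remains true, with the same kernel, if an independent random variable is appended to $S$.

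**Lemma 1.** *Let finitely many observables $g$ be given. Along a subsequence, for every $K_N\to\infty$ slowly enough, each $\bar g=T^{K_N}g$ is reproducible and*
$$\mathbb E[(g-\bar g)\cdot f]\to0\qquad\text{for every reproducible }f.\tag{A.2}$$

*Proof.* Let $\omega_N$ be the spectral measure of $T$ at $g$. Pass to a subsequence along which $\omega_N\to\omega$ weakly on $[0,1]$. Take $K_N$ so slow that $\max_{k\le2K_N}|\int x^k\,d(\omega_N-\omega)|\to0$.

Since $\int x^{2K_N}(1-x)\,d\omega_N=O(1/K_N)$, the observable $\bar g$ is reproducible. For fixed $k$,
$$\mathbb E\|T^kg-\bar g\|^2\to\int x^{2k}\,d\omega-\omega(\{1\}),$$
and this limit tends to $0$ as $k\to\infty$. If $f$ is reproducible, then $f-T^kf\to0$ in $L^2$ for fixed $k$. Now let $N\to\infty$ and then $k\to\infty$ in
$$\mathbb E[(g-\bar g)\cdot f]=\mathbb E[g\cdot(f-T^kf)]+\mathbb E[(T^kg-\bar g)\cdot f].\qquad∎$$

Append to $S$ an independent vector $w\sim\mathcal N(0,\mathbb I_N)$, and put
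$$\zeta=w\cdot v,\qquad\bar\zeta=w\cdot\bar v,\qquad p=\min(\|\bar v\|^2,1/\alpha),\qquad\kappa=1/\alpha-p.$$

**Lemma 2.** *Suppose that (A.2) holds for $v$ and $vv^{\mathsf T}$. Then $\|\bar v\|^2-p\to0$ in probability. Moreover, for every Schwartz function $\psi$,*
$$\mathbb E\,\Big|\,\overline{\psi(\zeta)}-\mathbb E_z\,\psi(\bar\zeta+\sqrt\kappa\,z)\Big|\to0.$$

*Proof.* The covariance $\Gamma=\overline{vv^{\mathsf T}}-\bar v\bar v^{\mathsf T}$ is reproducible and satisfies $\|\Gamma\|_{\rm HS}\le1$. We claim that $\Gamma v$ is reproducible too. Given $(\xi,S)$, the vector $y/r-\xi$ has independent centred entries of variance at most $r^{-2}$. Hence
$$\mathbb E\big[\|\Gamma S^{-1/2}y/r-\Gamma v\|^2\,\big|\,\xi,S\big]\le r^{-2}\|S^{-1}\|_{\rm op}\to0$$
in probability. Since $\|S^{-1/2}y\|$ is bounded in probability, we may also replace $\Gamma$ by $\hat\Gamma(y,S)$ in $\Gamma S^{-1/2}y/r$. This proves the claim.

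Applying (A.2) first to $vv^{\mathsf T}$ and then to $v$, we obtain
$$\mathbb E\|\Gamma\|_{\rm HS}^2=\mathbb E[v^{\mathsf T}\Gamma v-\bar v^{\mathsf T}\Gamma\bar v]+o(1)=\mathbb E[(v-\bar v)\cdot\Gamma(v+\bar v)]+o(1)\to0.$$

Draw $\sigma^1,\sigma^2$ independently from $T^{K_N}(\xi,\cdot)$, and set $e^j=S^{-1/2}\sigma^j-\bar v$. Given $(\xi,S)$, the second moments of $e^1\cdot e^2$ and $e^j\cdot\bar v$ are $\|\Gamma\|_{\rm HS}^2$ and $\bar v^{\mathsf T}\Gamma\bar v$. Both products therefore vanish in probability. By stationarity, $\|S^{-1/2}\sigma^j\|^2\to1/\alpha$. It follows that $\|e^j\|^2+\|\bar v\|^2\to1/\alpha$. This gives the first assertion, and also $\|e^j\|^2-\kappa\to0$.

For $\theta\in\mathbb R$, integration over $w$ yields
$$\mathbb E\Big|\overline{e^{i\theta\zeta}}-e^{i\theta\bar\zeta-\theta^2\kappa/2}\Big|^2=\mathbb E\Big[e^{-\theta^2\|e^1-e^2\|^2/2}-2e^{-\theta^2(\kappa+\|e^1\|^2)/2}+e^{-\theta^2\kappa}\Big]\to0.$$
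Fourier inversion and dominated convergence give the second assertion. ∎

### A.2 Adding a neuron

Append a row $x\in\mathbb R^P$ to $X$. Its first entry is a uniform sign $\tau$, and its other entries are standard Gaussian. We mark the enlarged system by a superscript $+$. Put
$$w=S^{-1/2}Xx,\qquad d=\|x\|^2-\|w\|^2,\qquad\zeta=w\cdot v.$$
Knowing $S^+$ is equivalent to knowing $(S,w,d)$. The block inversion formula gives
$$\big((S^+)^{-1}\xi^+\big)_{N+1}=\frac{\tau-\zeta}d.\tag{A.3}$$

Let $\mathbb P^+$ be the true law of $(\xi,S,y,\tau,y_{N+1},w,d)$. Let $\mathbb Q$ be the law under which $(\xi,S,y)$ is unchanged, while the other four variables are independent of it and of each other. Under $\mathbb Q$, the signs $\tau$ and $y_{N+1}$ are uniform, $w$ is standard Gaussian, and $d$ is chi-square with $n=P-N$ degrees of freedom.

**Lemma 3.** *Let $L(\tau,\zeta)=\varphi_{1-1/\alpha}(\tau-\zeta)/\varphi_1(1)$. Then*
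$$\mathbb E_{\mathbb Q}\Big|\frac{d\mathbb P^+}{d\mathbb Q}-(1+r\tau y_{N+1})\,L(\tau,\zeta)\Big|\to0.\tag{A.4}$$
*The two laws are mutually contiguous. Up to errors vanishing in probability, the reproducible observables of the enlarged system are those of the $N$-neuron system with $(w,d)$ appended. In particular, they may be taken not to depend on $\tau$.*

*Proof.* The matrix $U=S^{-1/2}X$ has orthonormal rows, and its first column is $v$. We have $w=Ux$, while $d$ is the squared norm of the projection of $x$ on $\ker U$.

Suppose for a moment that $x$ is standard Gaussian. Given $X$, the pair $(w,d)$ then has its $\mathbb Q$-law, and
$$x_1=\zeta+\varsigma\,\vartheta,\qquad\varsigma^2=(1-u)\,d/n.$$
Here $\vartheta$ is independent of $(w,d)$ and is a coordinate of a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$. Its density $q_n$ is continuous for large $n$ and converges uniformly to $\varphi_1$.

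The true row is obtained by conditioning on $x_1=\tau$. By Bayes' formula, this multiplies the law of $(w,d)$ by
$$L_N=\frac{q_n((\tau-\zeta)/\varsigma)}{\varsigma\,\varphi_1(1)},$$
which depends on $X$ only through $(\xi,S)$. Under $\mathbb Q$ we have $L_N-L\to0$ in probability. Also $L$ is bounded, $\mathbb E_{\mathbb Q}L_N=1$, and $\mathbb E_{\mathbb Q}L=\mathbb E\varphi_{1-1/\alpha+u}(1)/\varphi_1(1)\to1$. Hence $\mathbb E_{\mathbb Q}|L_N-L|=2\,\mathbb E_{\mathbb Q}(L-L_N)_++o(1)\to0$. The new bit of the cue contributes the factor $1+r\tau y_{N+1}$, which proves (A.4).

The approximating density is bounded, and its reciprocal is bounded in $\mathbb Q$-probability because $r<1$. This gives mutual contiguity.

Finally, suppose that $f(\xi,\tau,S,w,d)-\hat f(y,y_{N+1},S,w,d)\to0$ under $\mathbb P^+$. The same then holds under $\mathbb Q$, and hence for each of the four values of $(\tau,y_{N+1})$. So both $f|_{\tau=1}$ and $f|_{\tau=-1}$ are approximated by $\hat f|_{y_{N+1}=1}$. The converse inclusion follows directly from contiguity. ∎

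For $G\in\{1,\ \tau,\ \tau-\zeta\}$, define the Schwartz function $\psi_G(\zeta)=\frac12\sum_{\tau=\pm1}G\,L(\tau,\zeta)$. We apply Lemma 1, with a common $K_N$, to the following observables:

- $v$, $vv^{\mathsf T}$ and the three $\psi_G(\zeta)$, in the $N$-neuron system with $(w,d)$ appended;
- $v^+$ and $\tau$, in the enlarged system.

**Proposition 2.** *Along the resulting subsequence,*
$$\mathbb E\|\overline{v^+}\|^2=\frac1\alpha\,\mathbb E\Big[p\,\hat\alpha\Big(\frac p{1-p}\Big)\Big]+o(1)\le\frac{\alpha_*}\alpha\,\mathbb E\|\bar v\|^2+o(1),\tag{A.5}$$
*where the integrand is $0$ at $p=0$.*

*Proof.* Let $f$ be a scalar reproducible observable of the enlarged system, taken not to depend on $\tau$. Under $\mathbb P^+$, given $(X,\tau)$, the variable $\zeta$ is Gaussian with mean $u\tau$ and variance $u-u^2$. Thus $G$ has bounded second moment under both laws. Using (A.4), then (A.2) and Lemma 2, we get
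$$\mathbb E^+[fG]=\mathbb E_{\mathbb Q}[f\,\psi_G(\zeta)]+o(1)=\mathbb E_{\mathbb Q}\big[f\,\mathbb E_z\psi_G(\bar\zeta+\sqrt\kappa z)\big]+o(1).$$
Put $\Lambda=\varphi_{1-p}(\tau-\bar\zeta)/\varphi_1(1)$. The Gaussian convolutions give, up to $o(1)$,
$$\mathbb E^+f=\mathbb E_{\mathbb Q}[f\Lambda],\qquad\mathbb E^+[f\tau]=\mathbb E_{\mathbb Q}[f\tau\Lambda],\qquad\mathbb E^+[f(\tau-\zeta)]=\mathbb E_{\mathbb Q}\Big[f\,\frac{1-1/\alpha}{1-p}\,(\tau-\bar\zeta)\Lambda\Big].\tag{A.6}$$

We next identify $\bar\tau$. The observable $f_0=\tanh(\bar\zeta/(1-p))$ is reproducible, because $\bar v$ is reproducible and $w$ is independent of $(\xi,S,y)$ under $\mathbb Q$. Since $\sum_\tau\tau\Lambda=f_0\sum_\tau\Lambda$, the first two identities in (A.6) give $\mathbb E^+[f(\tau-f_0)]\to0$. By (A.2) we also have $\mathbb E^+[f(\tau-\bar\tau)]\to0$. Taking $f=\bar\tau-f_0$ shows that
$$\mathbb E^+(\bar\tau-f_0)^2\to0.$$

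By (A.2), the symmetry between neurons, and (A.3),
$$\mathbb E\|\overline{v^+}\|^2=\mathbb E\big[\overline{\xi^+}\cdot(S^+)^{-1}\xi^+\big]+o(1)=\mathbb E^+\Big[\frac{N+1}d\,\bar\tau\,(\tau-\zeta)\Big]+o(1).$$
By contiguity, $d/N\to\alpha-1$ in probability. Projecting $x$ on the vectors of $\ker U$ with vanishing first coordinate shows that $d$ dominates a chi-square variable with $n-1$ degrees of freedom. Hence $(N+1)/d\to1/(\alpha-1)$ in $L^2$. The third identity in (A.6) now gives
$$\mathbb E\|\overline{v^+}\|^2=\frac1\alpha\,\mathbb E_{\mathbb Q}\Big[\frac{f_0\,(\tau-\bar\zeta)\,\Lambda}{1-p}\Big]+o(1).$$

Given $(\xi,S)$, the variable $\bar\zeta$ is centred Gaussian under $\mathbb Q$. By Lemma 2 we may take its variance to be $p$, at a cost $o(1)$. For $p>0$ we have $\varphi_p(\bar\zeta)\Lambda=\varphi_{p(1-p)}(\bar\zeta-p\tau)$. So under the weight $\Lambda$ we can write $\bar\zeta=p\,\mathsf h$, with $\mathsf h$ as in (A.1) and $s=p/(1-p)$. The conditional expectation therefore equals
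$$\frac{1-\chi(s)-p}{1-p}=1-(1+s)\chi(s)=p\,\hat\alpha(s).\qquad∎$$

### A.3 Proof of the first statement of Theorem 1

Let $\Theta$ be the supremum of $\limsup\mathbb E\|T^Kv\|^2$ over all sequences $(N,P,K)$ with $N,K\to\infty$ and $P/N\to\alpha$. Take any such sequence, pass to a subsequence attaining its upper limit, and regard it as the enlarged system of Section A.2.

The quantity $\mathbb E\|T^Kv\|^2$ is non-increasing in $K$. We may therefore bound it by replacing $K$ with a slower sequence to which Proposition 2 applies. This gives $\Theta\le(\alpha_*/\alpha)\,\Theta$. Hence $\Theta=0$ when $\alpha>\alpha_*$.

Now let $D$ satisfy (R1). Then $f=N^{-1/2}\,\mathbb E[D|\xi,S]$ is reproducible. Apply Lemma 1 to the observable $\xi/\sqrt N=J^{1/2}v$. Along a subsequence,
$$\frac1N\mathbb E[\xi\cdot D]=\mathbb E\big[f\cdot J^{1/2}\bar v\big]+o(1).$$
The vector $J^{1/2}\bar v=\bar\xi/\sqrt N$ has norm at most $1$, and it vanishes in probability because $\Theta=0$. So (R2) fails. ∎

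## B The optimal network: state evolution and universality

### B.1 The Gaussian ensemble

Let $1<\alpha\le\alpha_*$. For any $t>0$, the number $\eta=\int(1+t\lambda)^{-1}d\nu_0$ satisfies the Marchenko–Pastur equation
$$1-\eta=\frac{\alpha t\eta}{1+t\eta}.\tag{B.1}$$
By the Sherman–Morrison formula, $\xi^{\mathsf T}(\mathbb I+tJ)^{-1}\xi/N$ tends to $\eta/(1+t\eta)$. By (B.1), this limit equals $\int(1+t\lambda)^{-1}d\nu_1$. Thus $\nu_1$ is the limiting spectral measure of $J$ in the direction $\xi$.

The matrix $W=J-\xi\xi^{\mathsf T}/N$ is orthogonally invariant, and $\nu_0$ has a Hölder continuous density. After conditioning on the spectrum of $W$, we can therefore use the following case of [18, Theorem 1].

**State evolution.** *Let $\Psi$ be continuous, with $\int\Psi\,d\nu_0=0$ and $\int\Psi\,d\nu_1=1$. Let $h^k=\Psi(J)x^k$, where $x^k$ is an entrywise Lipschitz $C^1$ function of the cues and the earlier fields. Define scalar variables $\mathsf h_k=\tau+Z_k$, and let $\mathsf x_k$ be the same function of the scalar cues of $\tau$ and the earlier $\mathsf h_j$. Here $(Z_k)$ is centred Gaussian, independent of $\tau$ and its cues, with*
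$$\mathbb EZ_jZ_k=c_1+c_0\,\mathbb E[(\mathsf x_j-\tau)(\mathsf x_k-\tau)].\tag{B.2}$$
*Assume that $\mathbb E[\tau\mathsf x_k]=1$ and $\mathbb E[\partial\mathsf x_k/\partial\mathsf h_j]=0$ for $j<k$. Then the joint empirical law of the entries of $\xi$, the cues and $h^0,\dots,h^k$ converges in probability, in Wasserstein-2 distance, to the law of the scalar variables.*

We apply this to two interleaved runs of (3.4), started from $y$ and $y'$.

**The response function.** By (A.1),
$$\mathbb E[\tau g_s(\mathsf h)]=1,\qquad\mathbb Eg_s'(\mathsf h)=0,\qquad\mathbb E(g_s(\mathsf h)-\tau)^2=\frac1{a(s)}.$$
The hypotheses therefore hold by induction, and each run has $\mathbb EZ_k^2=\Delta_k$.

The standard identity $\chi'(s)=-\mathbb E\operatorname{sech}^4(s\mathsf h)$ [20] gives $a'=\operatorname{Var}(\operatorname{sech}^2(s\mathsf h))/\chi^2>0$. Since $a(0)=0$, this also shows that the denominator $a\chi$ in (3.3) is positive. For $s=1/\Delta$ we obtain
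$$F'(\Delta)=c_0\,\frac{s^2a'(s)}{a(s)^2}=c_0\,\mathbb E\,g_s'(\mathsf h)^2.\tag{B.3}$$

**A fixed point.** Take $t=a(s_*)/\alpha$ and put $s'=t\eta$. By (B.1),
$$\eta-\int\phi\,d\nu_1=\frac{\eta s'}{1+s'},\qquad\int(1+t\lambda)(\eta-\phi)^2\,d\nu_0=\eta\big[(1+\alpha t)\eta-1\big]=\frac{\alpha\eta s'^2}{1+s'}.$$
Consequently
$$F(1/s_*)=c_1+\frac{c_0}{\alpha t}=\frac1{\alpha t}\int(1+t\lambda)\Psi^2\,d\nu_0-1=\frac1{s'}.$$
On the other hand, (B.1) and (3.1) give
$$\frac{s'}{1+s'}+\frac{s'}{a(s_*)}=\frac1\alpha\ \ge\ \frac1{\alpha_*}=\frac{s_*}{1+s_*}+\frac{s_*}{a(s_*)}.$$
Hence $s'\ge s_*$, that is, $F(1/s_*)\le1/s_*$.

The function $F$ is increasing and $F>c_1>0$. It therefore has a smallest fixed point $\Delta_\infty\in(c_1,1/s_*]$. Below this point $F(\Delta)>\Delta$, so $F'(\Delta_\infty)\le1$. For small $\rho$ we have $\Delta_0<\Delta_\infty$, and then $\Delta_k\uparrow\Delta_\infty$. In particular $s_k\ge s_*>9$. The limiting overlap at step $k$ is $1-\chi(s_k)>1-\chi(9)>0.995$, by Appendix D.

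**The cue is forgotten.** Let $\gamma_k$ be the correlation between the noises $Z_k,Z_k'$ of the two runs, and put $\delta_k=\Delta_k(1-\gamma_k)$. Expand $g_{s_k}(1+\sqrt{\Delta_k}\,z)-1$ in orthonormal Hermite polynomials, with coefficients $b_j$. Since $g_s$ is odd, the identities above give $b_0=b_1=0$. Thus (B.2) reads
$$\Delta_{k+1}\gamma_{k+1}=c_1+c_0\sum_{j\ge2}b_j^2\gamma_k^j.$$
As $\gamma_0=c_1/\Delta_0>0$, all the $\gamma_k$ lie in $[0,1]$.

For $j\ge2$ and $\gamma\in[0,1]$ we have $1-\gamma^j\le j(1-\gamma)(1+\gamma)/2$. By (B.3), $c_0\sum_jjb_j^2=\Delta_kF'(\Delta_k)$. Therefore
$$\delta_{k+1}=c_0\sum_{j\ge2}b_j^2(1-\gamma_k^j)\le F'(\Delta_k)\,\delta_k\Big(1-\frac{\delta_k}{2\Delta_k}\Big).$$
The map $\delta\mapsto\delta(1-\delta/(2\Delta_\infty))$ is increasing on $[0,\Delta_\infty]$. Hence $\bar\delta=\limsup\delta_k$ satisfies $\bar\delta\le\bar\delta(1-\bar\delta/(2\Delta_\infty))$, which forces $\bar\delta=0$. The gains $s_k$ are bounded, so the two outputs merge. This proves Theorem 3(2) in the Gaussian ensemble.

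**Proof of the second statement of Theorem 1.** If a spectral network retrieves, then $D^{k_N}$ retrieves in the sense of Definition 2, provided that $k_N\to\infty$ slowly enough. This settles the case $1<\alpha\le\alpha_*$. If $\alpha\le1$, add fictitious Gaussian patterns to $J$ until the load is $\alpha_*$, and average over them as in Remark 1. ∎

The same diagonal argument, combined with Appendix A, proves Theorem 3(1) in the Gaussian ensemble.

### B.2 The Boolean ensemble

We use the following consequence of Han's theorem [21, Theorem 2.2].

**Universality.** *Let $M,M'$ be independent symmetric $n\times n$ matrices. Suppose that the upper triangular entries of $\sqrt nM$ and $\sqrt nM'$ are independent, centred and uniformly sub-Gaussian, with variances that agree entry by entry. Run a fixed number of steps of*
$$z^k=M\,\mathsf F_k(z^0,\dots,z^{k-1})+\mathsf G_k(z^0,\dots,z^{k-1}),$$
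*where $\|z^0\|_\infty$ is bounded and the maps act row by row. The maps may depend on the row, and are uniformly Lipschitz and uniformly bounded at $0$. Then replacing $M$ by $M'$ changes the row average of uniformly pseudo-Lipschitz test functions of the iterates by $o(1)$ in every $L^q$.*

Fix $k$ and a spectral network, run from both cues. With high probability $\|J\|_{\rm op}$ is bounded by a constant. Approximating each $f_j$ within $\epsilon$ by a polynomial then changes the outputs by $O(\epsilon\sqrt N)$. We may thus assume that the $f_j$ are polynomials.

Write $Jx=Wx+(\xi\cdot x/N)\,\xi$. Multiplication by $W$ amounts to two multiplications by the symmetric block matrix whose off-diagonal blocks are $N^{-1/2}(\xi^2,\dots,\xi^P)$ and its transpose. Condition on $\xi,y,y'$, and absorb them into the row-dependent maps.

It remains to handle the finitely many scalars $\xi\cdot x/N$. Replace them, one after another, by their conditional means in the Gaussian ensemble, which are bounded. At each stage the universality statement shows that the next scalar differs from this mean by $o(1)$ in probability, in both ensembles. The replacements therefore change the iterates by $o(\sqrt N)$ in probability.

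A last application of the statement shows that the two expectations in Definition 5 agree, up to $o(1)$, in the two ensembles. This completes the proof of Theorem 3. ∎

## C From Gaussian to Boolean free energies

A configuration may have macroscopic overlaps with several patterns, and those patterns cannot be replaced by Gaussian ones. We therefore keep finitely many Boolean patterns. A similar device is used for the Hopfield pressure in [22].

Fix $t,\beta\in(0,\infty)$ and put $b=\beta(1+t)/(2t)$. We condition on $\xi$, which by symmetry does not affect the laws below. Let $\mathcal G$ be the centred Gaussian measure on $\mathbb R^P$ with covariance $t\,\mathbb I/(2bN)$. Gaussian integration gives
$$e^{-\beta H_t(\sigma)}=e^{bN}\det(\mathbb I+tJ)^{1/2}\int e^{-b\|\sigma-Xz\|^2}\,\mathcal G(dz).$$
For $\mathcal C\subset\mathbb R^P$, define
$$Z_m(\mathcal C)=\sum_{\sigma\in\Sigma(m)}\int_{\mathcal C}e^{-b\|\sigma-Xz\|^2}\,\mathcal G(dz).$$
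For fixed $\sigma$, the normalized integrand on $\mathbb R^P$ is Gaussian. Its mean has squared norm at most $t$, and its covariance is at most $t\,\mathbb I/(2bN)$. Hence there is a constant $R$ such that the ball $\mathcal B=\{\|z\|\le R\}$ always satisfies $Z_m(\mathcal B)\ge Z_m(\mathbb R^P)/2$. It follows that
$$\beta N\,[A_N(m)-A_N(m')]=\log Z_{m'}(\mathcal B)-\log Z_m(\mathcal B)+O(1).\tag{C.1}$$

**Lemma 4.** *In the Boolean and hybrid ensembles, $\operatorname{Var}\log Z_m(\mathcal B)=O(N)$. For every $\epsilon>0$ there is an $\ell$, independent of $m$, such that the means of $N^{-1}\log Z_m(\mathcal B)$ in the Boolean and $\ell$-hybrid ensembles differ by at most $\epsilon+o(1)$.*

*Proof.* We drop the index $m$.

*Step 1: concentration.* Fix $\mathcal C\subset\mathcal B$ of positive measure, and let $x_i$ be the $i$-th row of $X$. Removing the factor that contains this row, we write
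$$Z(\mathcal C)=Z_{-i}\,Y_i,\qquad Y_i=\big\langle e^{-b(\sigma_i-x_i\cdot z)^2}\big\rangle_{-i}\in(0,1].$$
Neither $Z_{-i}$ nor the Gibbs average $\langle\cdot\rangle_{-i}$ involves the random entries of $x_i$. By Jensen's inequality,
$$0\le-\log Y_i\le b\,\langle(\sigma_i-x_i\cdot z)^2\rangle_{-i}.$$
Every moment of $\log Y_i$ over $x_i$ is thus bounded in terms of $b$ and $R$ alone. Revealing the rows one at a time and applying Burkholder's inequality, we get
$$\|\log Z(\mathcal C)-\mathbb E\log Z(\mathcal C)\|_{L^q}\le C_q\sqrt N\qquad(q\ge2).\tag{C.2}$$

*Step 2: only finitely many coordinates are large.* Given $\theta>0$, let $\ell=\lceil R^2/\theta^2\rceil+1$. For each set $I$ of $\ell$ pattern indices containing $1$, put
$$\mathcal B_I=\{z\in\mathcal B:\ |z_\mu|\le\theta\text{ for all }\mu\notin I\}.$$
These sets cover $\mathcal B$. Let $I_0=\{1,\dots,\ell\}$. We claim that in both ensembles
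$$\mathbb E\log Z(\mathcal B)=\mathbb E\log Z(\mathcal B_{I_0})+o(N).\tag{C.3}$$

In the Boolean ensemble all the $Z(\mathcal B_I)$ have the same law, and $Z(\mathcal B_{I_0})\le Z(\mathcal B)\le P^\ell\max_IZ(\mathcal B_I)$. By (C.2) with $q=4\ell$, the error in (C.3) is $O(N^{3/4})$.

In the hybrid ensemble, consider the Gibbs measure on $\mathcal B$ averaged over the disorder. Under it, $(z_\mu)_{\mu>\ell}$ is rotationally invariant and has norm at most $R$. Hence $Z(\mathcal B_{I_0})/Z(\mathcal B)\to1$ in probability, and (C.3) follows from (C.2).

*Step 3: replacing the rows.* On $\mathcal B_{I_0}$, replace the Boolean rows by hybrid rows one at a time. At the $i$-th replacement only $\mathbb E\log Y_i$ changes.

The second moment of $\log Y_i$ is bounded. We can therefore choose $y_0>0$ such that replacing $\log Y_i$ by $\log\max(Y_i,y_0)$ costs at most $\epsilon/8$ in mean. Next approximate $\log\max(\cdot,y_0)$ on $[0,1]$ within $\epsilon/8$ by a polynomial. Neither choice depends on $\theta$ or $N$.

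The power $Y_i^j$ is an average, over $j$ replicas, of a function of $(x_i\cdot z^1,\dots,x_i\cdot z^j)$ with bounded third derivatives. Lindeberg's replacement of the coordinates $\mu>\ell$ changes the mean of this function by at most
$$C_j\sum_{l\le j}\sum_{\mu>\ell}|z^l_\mu|^3\le C_j\,j\,\theta R^2.$$
For $\theta$ small enough, each row thus changes $\mathbb E\log Z(\mathcal B_{I_0})$ by at most $\epsilon$. Together with (C.3), this proves the lemma. ∎

**Proof of Theorem 2.** The free energies at $\beta$ and at $\infty$ differ by at most $(\log2)/\beta$. Also $\|J(t)-J\|_{\rm op}\le t(\|J\|_{\rm op}+\|J\|_{\rm op}^2)$. It therefore suffices to treat $t,\beta\in(0,\infty)$.

Suppose that $\mathbb EA_N(m')\le\mathbb EA_N(m)-3c$ along a subsequence, for some $c>0$. By (C.1) and Lemma 4, there is a hybrid ensemble in which $A_N(m')\le A_N(m)-2c$ with high probability.

For large $N$, every $\sigma$ with $|m_1(\sigma)-m|\le\delta$ is within $\delta N$ flips of a point of $\Sigma(m)$. Since $\|J(t)\|_{\rm op}\le(1+t)/t$, these flips change the energy by $O(\sqrt\delta\,N)$. Each point of $\Sigma(m)$ arises from at most $\exp(O(N\delta\log(1/\delta)))$ such configurations. For small $\delta$, their total Boltzmann weight is therefore at most $e^{-\beta N(A_N(m)-c)}$.

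The set $\{m_1\ge m\}$ has weight at least $e^{-\beta NA_N(m')}$. So, for the Gibbs measure of $H_t$, the ratio in Corollary 1 is at most $e^{-\beta cN}$ with high probability. This contradicts the corollary. ∎

## D Calculations to locate the critical load

Write $\hat\alpha(s)=1+(1-V(s))/s$, where $V(s)=(1+s)^2\chi(s)$. A shift of the Gaussian variable gives
$$\chi(s)=e^{-s/2}\,\mathbb E\operatorname{sech}(\sqrt s\,z)=\sqrt{\frac\pi{2s}}\,e^{-s/2}B(s),\qquad B(s)=\frac1\pi\int_{\mathbb R}e^{-h^2/(2s)}\operatorname{sech}h\,dh.$$
The function $B$ is increasing and smaller than $1$. In particular $\chi(9)<0.0047$.

The even moments of $\pi^{-1}\operatorname{sech}$ are $(\pi/2)^{2k}$ times the Euler numbers $1,1,5,61,1385,\dots$ With $x=\pi^2/(8s)$, the Taylor bounds on the exponential give
$$0\le B(s)-\Big(1-x+\frac52x^2-\frac{61}6x^3\Big)\le\frac{1385}{24}x^4.$$
Hence $B(9)>0.883$ and $B(11)<0.9141$. The latter bound yields $\hat\alpha(11)>1.0724$.

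For the upper bound we consider four ranges.

- **$s\le5$.** The inequality $\operatorname{sech}h\ge e^{-h^2/2}$ gives $V\ge V_0=(1+s)^{3/2}e^{-s/2}$. The function $V_0$ is log-concave, with $V_0(0)=1$ and $V_0(5)>1$. So $\hat\alpha\le1$.
- **$5\le s\le9$.** Here $V_0$ is convex. Its tangent at $9$ gives $\hat\alpha<1.0721$.
- **$9\le s\le14$.** Here $V\ge0.883\sqrt{\pi/(2s)}\,(1+s)^2e^{-s/2}$, and the right side is convex. Its tangent at $11$ gives $1-V\le0.0744\,s-0.0145$. So $\hat\alpha<1.0734$.
- **$s\ge14$.** Here $\hat\alpha\le1+1/14<1.0715$.

Outside $(9,14)$ the function $\hat\alpha$ stays below $\hat\alpha(11)$. Proposition 1 follows by continuity. ∎

## References

[1] J. J. Hopfield, *Neural networks and physical systems with emergent collective computational abilities*, Proc. Natl. Acad. Sci. USA 79 (1982) 2554.

[2] D. J. Amit, H. Gutfreund, H. Sompolinsky, *Storing infinite numbers of patterns in a spin-glass model of neural networks*, Phys. Rev. Lett. 55 (1985) 1530.

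[3] C. M. Newman, *Memory capacity in neural network models: rigorous lower bounds*, Neural Networks 1 (1988) 223.

[4] J. Feng, M. Shcherbina, B. Tirozzi, *On the critical capacity of the Hopfield model*, arXiv:math-ph/0012038.

[5] J. J. Hopfield, D. I. Feinstein, R. G. Palmer, *"Unlearning" has a stabilizing effect in collective memories*, Nature 304 (1983) 158.

[6] A. Y. Plakhov, S. A. Semenov, *Neural networks: iterative unlearning algorithm converging to the projector rule matrix*, J. Phys. I France 4 (1994) 253.

[7] M. Benedetti, L. Carillo, E. Marinari, M. Mézard, *Eigenvector dreaming*, J. Stat. Mech. (2024) 013302.

[8] V. Dotsenko, N. Yarunin, E. Dorotheyev, *Statistical mechanics of Hopfield-like neural networks with modified interactions*, J. Phys. A 24 (1991) 2419.

[9] A. Fachechi, E. Agliari, A. Barra, *Dreaming neural networks: forgetting spurious memories and reinforcing pure ones*, Neural Networks 112 (2019) 24; arXiv:1810.12217.

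[10] E. Agliari, F. Alemanno, A. Barra, A. Fachechi, *Dreaming neural networks: rigorous results*, J. Stat. Mech. (2019) 083503.

[11] M. Stojnic, *Capacity of dreaming Hopfield dynamics – an RDT view*, arXiv:2612.07754.

[12] E. Agliari, A. Fachechi, D. Luongo, *A spectral approach to Hebbian-like neural networks*, arXiv:2401.16114.

[13] E. Gardner, *The space of interactions in neural network models*, J. Phys. A 21 (1988) 257.

[14] P. Gács, J. Körner, *Common information is far less than mutual information*, Probl. Control Inf. Theory 2 (1973) 149.

[15] M. Talagrand, *Mean Field Models for Spin Glasses, Vol. I*, Springer (2011).

[16] S. Franz, G. Parisi, *Recipes for metastable states in spin glasses*, J. Phys. I France 5 (1995) 1401.

[17] J. Ma, L. Ping, *Orthogonal AMP*, IEEE Access 5 (2017) 2020.

[18] R. Dudeja, S. Liu, J. Ma, *Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise*, arXiv:2405.18081.

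[19] M. Morita, *Associative memory with nonmonotone dynamics*, Neural Networks 6 (1993) 115.

[20] D. Guo, Y. Wu, S. Shamai, S. Verdú, *Estimation in Gaussian noise: properties of the minimum mean-square error*, IEEE Trans. Inf. Theory 57 (2011) 2371.

[21] Q. Han, *Entrywise dynamics and universality of general first order methods*, arXiv:2406.19061.

[22] A. Barra, F. Durante, *Existence of the thermodynamic limit for the Hopfield model*, arXiv:2610.41938.
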